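# Queue-Based Random Access: Critical Exponents for Two and Three Simultaneous Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the known instability of queue-based random access extends when the number of simultaneous transmissions is limited. Suppose that a backlogged node activates at unit rate when unblocked, and releases the medium at rate $x^{-\gamma}$ when it holds $x$ packets. Ghaderi, Borst and Whiting showed that every $\gamma>1$ can destabilize a six-node network, the broken diamond, below capacity. We prove that the value 1 cannot be lowered. Every $\gamma\in(0,1)$ gives maximum stability on that network, on every network in which at most two nodes can be active at once, and on lines and rings of any length with nearest-neighbor interference. The proof requires no separation of time scales.

With three simultaneous transmissions, the worst-case threshold drops from 1 to 0. For every sufficiently small $\gamma>0$ we construct such a network, with $O(\log(1/\gamma))$ nodes, which is transient for suitable arrival rates slightly below capacity.

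## I. Introduction

In a random-access network, each node decides for itself when to take a shared medium and when to give it up. Suitably tuned rules of this kind can support all the traffic that a central scheduler can support [2], a property known as maximum stability. It has been proved on arbitrary interference graphs for rules under which the holding time grows more slowly than any power of the queue length, and the nodes have or learn some information about other queues [3]–[6]. Such cautious rules can cause long delays [7]. It is therefore natural to ask how fast the holding time may grow.

Consider holding times of order $x^\gamma$ at queue length $x$, and let $m^*$ be the largest number of nodes that can be active together. Ghaderi, Borst and Whiting [1] proved that maximum stability fails for $\gamma>1$ on the *broken-diamond network*, which has $m^*=2$. They argued informally that it should hold for $\gamma<1/m^*$, where the activity process mixes quickly. They also sketched how duplicating nodes, which increases $m^*$, should produce instability for smaller exponents. Even on the broken diamond, this leaves the range $\gamma<1/2$ without a proof and the range $1/2\le\gamma\le1$ without a prediction.

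Later work on polynomial rules has relied on stochastic averaging. Castiel *et al.* [8] obtained a heavy-traffic limit on complete graphs for $\gamma<1/2$. Castiel [9] obtained fluid limits on general graphs, for exponents below a bound determined by the spectral gap. Except on complete graphs, these limits are valid only until the first queue empties, so they do not decide stability.

We show that the threshold in [1] is sharp. Every $\gamma\in(0,1)$ yields maximum stability on all graphs with $m^*\le2$, and also on all paths and cycles. The activation rates may be bounded or may grow like any power of the queue length. If they grow like a positive power, the result extends to all one-dimensional networks with a common interference range. In each case a node uses only its own queue length.

We then show that no positive exponent is safe for all graphs with $m^*=3$. Every sufficiently small $\gamma>0$ causes instability on some such graph. The worst-case critical exponent is thus 1 for $m^*=2$ and 0 for $m^*\ge3$, and the condition $\gamma<1/m^*$ is neither necessary nor sufficient.

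Several of our tools are familiar. We use fluid limits [10], [11] and occupation measures in the spirit of [12]. The weight vectors in the stability proof resemble the local pooling condition of Dimakis and Walrand [13]. The instability proof uses a function of type $\sum x_i\log x_i$, as in the stability analysis of [15] (see also [3]), and a reciprocal Lyapunov function, as in [1], [16]. The new step in the stability proof is to replace mixing estimates by a finite directed graph that records which changes of schedule occur at a given order of magnitude.

Section II presents the model, and Section III explains the two mechanisms informally. Section IV describes the fluid limits. Sections V and VI contain the stability and instability results, and Section VII concludes. Three proofs are deferred to the appendices.

## II. Model description

*Network and traffic*

We use the model of [1]. The interference graph $G=(V,E)$ has $N$ nodes. Its independent sets, including the empty set, are called *schedules*, and $m^*$ is the largest size of a schedule. We write $S+i$ and $S-i$ for the addition and removal of a node, and $w(S)=\sum_{i\in S}w_i$ for a vector $w$. A node $i\notin S$ is *free* at $S$ if $S+i$ is a schedule. A *move* is an ordered pair of schedules that differ in one node.

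Node $i$ has Poisson arrivals of rate $\lambda_i>0$ and exponential transmission times of rate $\mu_i$. Put $\rho_i=\lambda_i/\mu_i$, and let $\mathcal C$ be the convex hull of the incidence vectors of the schedules. The *load* is the least $\rho$ such that $(\rho_i)_{i\in V}\in\rho\,\mathcal C$.

*Access rules*

Let $U(t)$ be the set of active nodes and $X_i(t)$ the queue length of node $i$, including any packet in transmission. A free node activates at rate $f_i(X_i)$, where $f_i(0)=0$. An active node completes packets at rate $\mu_i$. If it had $x$ packets just before a completion, it then releases the medium with probability $g_i(x)/\mu_i$, where $g_i(1)=\mu_i$.

The *power rule* with exponent $\gamma>0$ is given by
$$\mu_i=1,\qquad f_i(x)=1,\qquad g_i(x)=x^{-\gamma}\qquad(x\ge1).$$
Our stability results hold for a wider class.

**Assumption A.** There are positive regularly varying functions $f$ and $g$ on $[1,\infty)$ such that:

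1. $f$ is nondecreasing with index $a\ge0$, $g$ is nonincreasing with index $-\gamma\le0$, and $a+\gamma>0$;
2. $xg(x)\to\infty$ as $x\to\infty$;
3. the ratios $f_i(x)/f(x)$ and $g_i(x)/g(x)$, $x\ge1$, are bounded away from 0 and $\infty$.

This includes the power rule with $\gamma<1$. It also includes holding times of order $x/\log x$, and single-packet transmissions with activation rate $x^a$ for any $a>0$.

*Stability*

The process $(U,X)$ is an irreducible Markov chain on the pairs $(S,x)$ with $x_i\ge1$ for $i\in S$. It does not explode, because the number of activations exceeds the number of departures by at most $N$. A rule is *maximally stable* on $G$ if the chain is positive recurrent whenever $\rho<1$.

Throughout, $\|x\|=\sum_i x_i$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constant factors.

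## III. Qualitative discussion

This section is informal and is not used in the proofs.

### A. Two simultaneous transmissions

The broken diamond has nodes $1,\dots,6$ and maximal schedules $\{1,2\}$, $\{3,4\}$, $\{4,5\}$ and $\{5,6\}$. Under the power rule with queues frozen at order $R$, the pair $\{1,2\}$ keeps the medium for a time of order $R^{2\gamma}$. For $\gamma>1/2$ this exceeds the time needed to drain the queues, so averaging fails.

Nevertheless, each active node pauses about $R^{1-\gamma}$ times while it drains. For $\gamma<1$ this number is large. The numbers of entries into and exits from any family of schedules differ by at most one, so they balance at this order whether or not the process mixes. When $m^*\le2$, these balance relations already force the total backlog to decrease.

### B. Three simultaneous transmissions

Near capacity, the logarithms of the queue lengths adjust until all the schedules required by the traffic have the same total weight. Schedules of size three can encode repeated halving. We use this to create a wasteful pair whose weight falls short of the others by a fraction of only $2^{-n}$.

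We then add a lightly loaded node $z$ that can transmit together with this pair. It can also be served elsewhere at no cost in capacity, so ideally it would have weight zero. But it is blocked for long periods, and the packets that accumulate give it a relative weight of about $\gamma$. When $\gamma$ exceeds $2^{-n}$, this is enough to draw the network into the wasteful schedule.

## IV. Fluid limits for sublinear holding times

### A. Fluid-scaled process

Take a sequence of initial states with $\|X(0)\|=R\to\infty$, and put
$$Q^R(t)=\frac{X(Rt)}R,\qquad I^R_S(t)=\frac1R\int_0^{Rt}\mathbf 1\{U(t')=S\}\,dt'.$$
The functions $I_S^R$ are Lipschitz. By the law of large numbers for Poisson processes, every subsequence therefore has a further subsequence that converges in distribution, uniformly on compact intervals. Any limit $(Q,I)$ is called a *fluid limit*. It may be random, its paths are Lipschitz with a deterministic constant, and
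$$Q_i(t)=Q_i(0)+\lambda_it-\mu_i\sum_{S\ni i}I_S(t),\qquad \sum_S I_S(t)=t.\tag{1}$$

### B. Switching diagrams

Fix a nonempty set $F\subseteq V$. It will be the set of nodes whose queues are positive on the fluid scale.

**Definition 1.** An *$F$-diagram* consists of a family of schedules, called *occupied*, and a family of moves, called *arcs*, with the following properties.

- **(D1)** Every arc lies on a directed cycle of arcs.
- **(D2)** If $S$ is occupied, then $S\to S-i$ is an arc for all $i\in S$. If $S\to S-v$ is an arc with $v\in F$, then $S$ is occupied.
- **(D3)** If $v\in F$ is free at $S$, then $S$ is not occupied. If in addition some arc enters $S$, then $S\to S+v$ is an arc.
- **(D4)** If $S$ is occupied, then each $v\in F\setminus S$ has a neighbor in $S\cap F$ or at least two neighbors in $S$.

The diagram is *strict* if it also has the following property.

- **(D5)** If some node of $F$ is free at $S$, then every arc leaving $S$ activates a node of $F$.

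The strongly connected components of the arc graph are called *classes*. By (D1), no arc joins two different classes. The next lemma gives a quantity that is constant over the occupied schedules of a class.

**Lemma 1.** *Suppose that one of the following holds.*

*(a) Properties (D1)–(D3) and (D5) hold, and $K=F$.*

*(b) Properties (D1)–(D4) hold, $K$ is a connected component of $G[F]$, and each node of $K$ has at most one neighbor outside $K$.*

*Let $k$ be the maximum of $|S\cap K|$ over a class, and call the schedules attaining it full. Then every other schedule of the class has $|S\cap K|=k-1$ and is not occupied. In case (a), it also has a free node in $F$.*

*Proof.* Call a schedule $S$ of the class *open* if $|S\cap K|=k-1$ and some $v\in K\setminus S$ is free at $S$ (in case (a)) or has no neighbor in $S\cap K$ (in case (b)). Open schedules are not occupied, by (D3) and (D4) respectively.

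An arc from a full schedule leads to a full or an open one. By (D2), an arc from an open schedule does not de-activate a node of $K$. If it activates a node of $K$, it leads to a full schedule. Any other arc from an open schedule is excluded by (D5) in case (a), and preserves openness in case (b). The full and open schedules are thus closed under arcs, so they make up the entire class. ∎

**Proposition 1.** *Under Assumption A, every fluid limit almost surely has the following property for almost all $t$ with $Q(t)\ne0$. Let $F=\{i:Q_i(t)>0\}$. Then each schedule $S$ with $\dot I_S(t)>0$ is occupied in some $F$-diagram, which can be taken strict if $a>0$.*

The proof is given in Appendix A.

## V. Stability results

Call $w\in[0,\infty)^V$ a *certificate* for $F$ if $w_i=1$ for all $i\in F$, and every schedule that is occupied in an $F$-diagram maximizes $w(S)$ over all schedules. We construct certificates for three families of graphs.

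**Lemma 2.** *If $m^*\le2$, every nonempty $F$ has a certificate.*

*Proof.* Suppose first that $F$ is a clique. Give weight 1 to the nodes of $F$, weight $1/2$ to the other nodes that are adjacent to all of $F$, and weight 0 to the rest. Every schedule has weight at most 1, with equality if it meets $F$. (This is a clique-neighborhood inequality, of the kind used by Cook to describe $\mathcal C$ when $m^*=2$; see [14].) If an occupied schedule misses $F$, then by (D4) it has two nodes, both adjacent to all of $F$. Its weight is again 1.

Now suppose that $F$ is not a clique. Let $F'\neq\emptyset$ consist of the nodes of $F$ that have a non-neighbor in $F$. We show that all occupied schedules have size two, so that $w\equiv1$ is a certificate.

Let $S$ be occupied and $v\in S\cap F'$, and choose a non-neighbor $v'\in F$ of $v$. Either $v'\in S$, or $v'$ has at most one neighbor in $S$. In the latter case, (D4) says that this neighbor exists and lies in $F$. In both cases $S$ consists of two nodes of $F$, and hence of $F'$.

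By (D2), no arc therefore leaves the family $\{S:S\cap F'\ne\emptyset\}$. By (D1), no arc enters it. It follows from (D3) that no arc enters the empty schedule, and then from (D2) that no singleton is occupied. The empty schedule is not occupied either, by (D3). ∎

**Lemma 3.** *If $G$ has maximum degree at most two, every nonempty $F$ has a certificate.*

*Proof.* For each component $K$ of $G[F]$ we find a set $K^+$, with $K^+\cap F=K$, such that all occupied schedules maximize $|S\cap K^+|$. The sum of the indicator vectors of these sets is then a certificate.

If $|K|\ge2$, Lemma 1(b) applies and permits the following *slide*. Let $S$ be occupied, and suppose that $v'\in K$ is the only neighbor in $S$ of $v\in K\setminus S$. By (D2) and (D3),
$$S\to S-v'\to S':=S-v'+v$$
are arcs, and $S'$ is full. Follow arcs from $S'$ back to $S$. The first one that changes the intersection with $K$ must be a de-activation. By (D2), it starts at an occupied schedule $S''$ with $S''\cap K=S'\cap K$.

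Suppose that $K$ induces a path $v_1,\dots,v_n$. Let $v_0$ be a neighbor of $v_1$ outside $K$, or a dummy node that is never active if there is no such neighbor. We claim that every occupied schedule meets $\{v_{i-1},v_i\}$ whenever $1\le i\le n$ and $n-i$ is even.

For $i=n$ this follows from (D4), applied to $v_n$. Suppose the claim holds for $i+2\le n$, and an occupied schedule $S$ misses $\{v_{i-1},v_i\}$. Then $v_{i+1}\in S$ by (D4). Sliding $v_{i+1}$ to $v_i$ yields an occupied schedule that misses $\{v_{i+1},v_{i+2}\}$, a contradiction. This proves the claim. The pairs are disjoint and no schedule contains both nodes of a pair, so we can take their union as $K^+$.

Suppose instead that $K$ is a cycle, and take $K^+=K$. In an occupied schedule, each gap between successive active nodes has one or two nodes, by (D3). If $|S\cap K|<\lfloor|K|/2\rfloor$, there are at least two gaps of size two. Choose the occupied schedule and two such gaps so that the number $q\geq 1$ of active nodes from the first gap clockwise to the second is minimal. Slide the first of these nodes into the first gap.

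If $q>1$, the schedule $S''$ contradicts minimality. If $q=1$, then $S'$ has a gap of size three, and hence a free node in $K$. By (D3), an arc then leads to a schedule with more nodes in $K$ than the full schedule $S'$, which is impossible. ∎

A *unit interval graph* has its nodes at points of the real line, two nodes being adjacent when their distance is at most one.

**Lemma 4.** *If $G$ is a unit interval graph and only strict diagrams are considered, every nonempty $F$ has a certificate.*

*Proof.* Order the nodes from left to right. Let $v_1$ be the first node of $F$, and let $K_1$ consist of $v_1$ and its later neighbors. Let $v_2$ be the first node of $F$ after $K_1$, and continue in this way. The sets $K_j$ are disjoint cliques that cover $F$. We show that every occupied schedule meets each of them, so that the indicator vector of their union is a certificate.

Otherwise, take the least $j$ such that an occupied schedule $S$ misses $K_j$. The earlier neighbors of $v_j$ form a clique. By (D4), $v_j$ thus has exactly one neighbor $v$ in $S$, and $v\in F\cap K_l$ for some $l<j$. Then $S\to S-v\to S-v+v_j$ are arcs, and the last schedule is full and misses $F\cap K_l$.

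Follow arcs back to $S$, and let $B\to B+v'$ be the first one that activates a node of $F\cap K_l$. Since $v'$ is free at $B$, the schedule $B$ misses $K_l$. It is not full. By Lemma 1(a) and (D5), its predecessor on the path is full, and so equals $B+v''$ with $v''\in F$. This predecessor is occupied by (D2), and $v''\notin K_l$ by the choice of the arc. It therefore misses $K_l$, contrary to the choice of $j$. ∎

**Theorem 1.** *A rule satisfying Assumption A is maximally stable on $G$ in each of the following cases:*

*(i) $m^*\le2$;*

*(ii) $G$ has maximum degree at most two;*

*(iii) $G$ is a unit interval graph and $a>0$.*

*Proof.* Let $\rho<1$ and consider a fluid limit. Take a time $t>0$ at which $Q(t)\ne0$, all derivatives exist, and Proposition 1 applies. Let $w$ be a certificate for the support $F$ of $Q(t)$, and put $w^*=\max_Sw(S)\ge1$.

For $i\notin F$, the function $Q_i$ has a minimum at $t$, so $\dot Q_i(t)=0$. By (1),
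$$\frac d{dt}\sum_i\frac{Q_i(t)}{\mu_i}=\sum_iw_i\frac{\dot Q_i(t)}{\mu_i}=\sum_iw_i\rho_i-\sum_S\dot I_S(t)\,w(S)\le(\rho-1)w^*\le\rho-1 .$$
Every fluid limit therefore vanishes almost surely at time $T=1/((1-\rho)\min_i\mu_i)$.

The variables $\|Q^R(T)\|$ are uniformly integrable, since $\|X(RT)\|$ is at most $R$ plus a Poisson variable with mean of order $R$. Hence
$$\lim_{\|x\|\to\infty}\max_S\frac{\mathbb E_{(S,x)}\|X(T\|x\|)\|}{\|x\|}=0 .$$
This is the standard fluid criterion for positive recurrence; see [10] and [11, Ch. 9]. ∎

Theorem 2 of [1] concerns the broken diamond with $\mu_i=1$, $f_i(x)=1$ for $x\geq1$, and $g_i(x)=o(x^{-\gamma'})$ for some $\gamma'>1$. It states that the chain is transient for certain arrival rates with load below one. Together with Theorem 1(i), it gives the exact threshold.

**Corollary 1.** *On the broken diamond, the power rule is maximally stable for $0<\gamma<1$ and is not maximally stable for $\gamma>1$.*

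## VI. Instability results for the wheel-chain network

### A. Description of the network

Let $n$ be even. We define $G_n$ through its complement $\bar G_n$, whose cliques are the schedules.

- For $k=1,\dots,n$, the nodes $(k,j)$, $j\in\mathbb Z_5$, form a five-cycle in $\bar G_n$, called ring $k$.
- For $k\ge2$, the node $(k-1,0)$ is joined to all of ring $k$, and is called its *hub*.
- There are three further nodes $u,s,z$. With $v=(n-1,1)$ and $v'=(n,0)$, the remaining edges of $\bar G_n$ are $uv$, $uv'$, $uz$, $v'z$ and $sz$.

The nodes other than $s$ and $z$ form the *core*, which is connected in $\bar G_n$. The maximal schedules are $\{s,z\}$, $\{u,v',z\}$, and the following $r=5n+1$ *regular* schedules: the five edges of ring 1, the $5(n-1)$ triangles formed by a hub and an edge of its ring, and $\{u,v\}$.

Thus $N=5n+3$ and $m^*=3$. The graph $\bar G_n$ has $10n$ edges and $5n-4$ triangles, so there are $M=20n$ schedules in all. A schedule is *wasteful* if it is not regular and does not contain $s$.

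Give the nodes of ring $k$ the weight $w_i=\omega_k$, where
$$\omega_1=\tfrac12,\qquad \omega_{k+1}=\tfrac12(1-\omega_k).$$
Put $w_u=1-\omega_{n-1}$, $w_s=1$ and $w_z=0$. All core weights are at least $1/4$, and $\omega_{n-1}-\omega_n=2^{-n}$ because $n$ is even. In particular $w_u+w_{v'}=1-2^{-n}$. It follows that
$$w(S)\le1-2^{-n}\ \text{ if $S$ is wasteful},\qquad w(S)=1\ \text{ otherwise}.\tag{2}$$

For the rest of this section we use the power rule, with
$$n\ge36,\qquad 2^{1-n}\le\gamma\le10^{-7}n^{-2}.\tag{3}$$
Set $\kappa=\gamma/(100r)$ and $\eta=\kappa/100$. For a core node $i$, let $\sigma_i$ be the fraction of the regular schedules that contain $i$. The arrival rates are
$$\lambda_i=\rho(1-\eta)\sigma_i\ \text{ on the core},\qquad\lambda_s=\lambda_z=\rho\eta,\qquad \tfrac12\le\rho<1 .\tag{4}$$
The vector $\lambda/\rho$ is a convex combination of schedules, and $w\cdot\lambda=\rho$. By (2), the load is exactly $\rho$.

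### B. Behavior over one block of time

The first lemma says that the regular schedules determine the core weights, with an error bound that does not depend on $n$.

**Lemma 5.** *For a real vector $y$ on the core, let $W$ and $W-D$ be the maximum and minimum of $y(S)$ over the regular schedules. Then $\sigma\cdot y\le W-D/r$, and $|y_i-w_iW|\le4D$ for all core nodes $i$.*

*Proof.* The first statement holds because $\sigma\cdot y$ is the average of $y(S)$ over the regular schedules. For the second, put $e=y-Ww$, so that $e(S)\in[-D,0]$ for regular $S$.

Let $i$ be a ring node. The alternating sum of $e(S)$ over the five regular schedules built on the edges of its ring, starting and ending at $i$, equals $2e_i+e_{\rm hub}$. Here $e_{\rm hub}=0$ for ring 1. Thus $2|e_i|\le3D+|e_{\rm hub}|$, and induction over the rings gives $|e_i|\le3D$. Finally, $|e_u|\le D+|e_v|\le4D$. ∎

The second lemma bounds occupation times by product-form weights, even if some queues are short. In the remainder of this section and in Appendix B, constants and $o(\cdot)$ terms may depend on $n$, $\gamma$ and $\rho$, but not on the initial state.

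**Lemma 6.** *Let $V'\subseteq V$ and $b\ge1$, and start with $U(0)\subseteq V'$ and $X(0)=x$. Let $t(S)$ be the expected time spent in $S$ before time $b$ and before any node outside $V'$ activates. Put*
$$\pi(S)=\prod_{i\in S}\max(x_i,4b)^\gamma .$$
*Let $\Gamma=1$ if $x_i\ge4b$ for all $i\in V'$, and $\Gamma=b^\gamma$ otherwise. Suppose that $S$ and $S'$ are joined by a path of moves within $V'$ on which $\pi\ge\pi_0>0$, endpoints included. Then*
$$t(S)\le C\,\Gamma^M\,\pi(S)\left(\frac b{\pi(S')}+\frac1{\pi_0}\right).$$

Now let $R$ be large and $b=R^{4\gamma}$. A *block* is a time interval of length $b$. Define
$$\varphi(k)=\frac{\log\max(k,4b)}{\log R}.$$
For a block that starts with queue vector $x$, put $y_i=\varphi(x_i)$. A regular schedule $S$ is *weak* in that block if $y(S)<\sigma\cdot y+\kappa$.

**Proposition 2.** *Consider a block starting in a state with $R/2\le\|x\|\le2R$. Let $t_{\rm weak}$, $t_{\rm waste}$ and $t_s$ be the expected times in the block during which the schedule is weak, is wasteful, and contains $s$, respectively. Then, as $R\to\infty$,*
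$$t_{\rm weak}\le2t_s+\frac2{\lambda_z}t_{\rm waste}+o(b).$$

Lemma 6 and Proposition 2 are proved in Appendix B.

### C. Instability of the stochastic process

**Theorem 2.** *Let $n$ be even and let $\gamma$ satisfy (3). There is $\rho^*<1$ such that, for all $\rho\in(\rho^*,1)$, the power rule on $G_n$ with the arrival rates (4) is transient.*

*Proof.* Fix $0<\delta\le1/(10N)$. Start in any state with $\|x\|=R$, and run the process for a time $T=b\lfloor\delta R/b\rfloor$, divided into blocks. Let $T_{\rm weak}$, $T_{\rm waste}$ and $T_s$ be the expected totals over these blocks, and let $\Delta$ denote the increment over $[0,T]$.

By Poisson tail bounds, the following holds outside an event whose probability decays faster than any power of $R$. No queue moves by more than $2b$ within a block, or by more than $2\delta R$ within $[0,T]$. In particular, $\|X(t)\|\in[R/2,2R]$ throughout. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to the expectations below.

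Define
$$\Psi(x)=\sum_{i\in\rm core}\ \sum_{k=1}^{x_i}\varphi(k).$$
Uniformly for $\|x\|\le2R$, we have $\Psi(x)=\sum_{\rm core}x_i+o(R)$. Within a block, $\varphi(X_i(t))$ and $\varphi(X_i(t)+1)$ both equal $y_i+o(1)$. Since $\lambda_i\le\sigma_i$ on the core, the generator applied to $\Psi$ is at most
$$\sigma\cdot y-y(U(t)\cap{\rm core})+o(1).$$
This is at most $-\kappa+o(1)$ when $U(t)$ is regular and not weak, and at most $3+o(1)$ in all cases. Dynkin's formula, Proposition 2 and $\lambda_z\ge\eta/2$ give
$$\begin{aligned}\mathbb E\,\Delta\sum_{\rm core}X_i&\le-\kappa T+4(T_{\rm weak}+T_s+T_{\rm waste})+o(R)\\&\le-\kappa T+12T_s+\frac{20}\eta T_{\rm waste}+o(R).\end{aligned}\tag{5}$$
From (2) and (4) we also have
$$\mathbb E\,\Delta(w\cdot X)\ge-(1-\rho)T+2^{-n}T_{\rm waste},\qquad\mathbb E\,\Delta X_s\le\eta T-T_s,\qquad\mathbb E\,\Delta X_z\ge-T.\tag{6}$$

Set $K=20\cdot2^n/\eta$, $\rho^*=1-\kappa/(8K)$ and
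$$L(x)=K\,w\cdot x-\sum_{\rm core}x_i-12x_s+\frac\kappa8x_z .$$
All coefficients of this linear function are positive, so $L(x)\asymp\|x\|$. When (5) and (6) are combined, the terms $T_s$ and $T_{\rm waste}$ cancel. For $\rho>\rho^*$ we obtain
$$\mathbb E\,\Delta L\ge\Big(\kappa-12\eta-\frac\kappa8-K(1-\rho)\Big)T-o(R)\ge0.63\,\kappa\delta R-o(R).$$

Let $\zeta$ be the minimum of $T$ and the first time at which some queue has moved by more than $2\delta R$. Put $H=L(X(\zeta))-L(x)$. For large $R$, we have $\mathbb EH\ge\kappa\delta R/2$ and $|H|\le C\delta R$, and $\|X(t)\|\ge R/2$ for $t\le\zeta$. Hence
$$\mathbb E\frac1{L(X(\zeta))}-\frac1{L(x)}=\frac1{L(x)^2}\,\mathbb E\left[-H+\frac{H^2}{L(X(\zeta))}\right]\le\frac{(-\kappa\delta/2+C\delta^2)R}{L(x)^2},$$
where $C$ does not depend on $\delta$. Choose $\delta$ so that the right-hand side is negative, and $R_0$ so that these estimates hold, with $T\geq1$, for all $R\ge R_0$.

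Repeat the construction from $X(\zeta)$, each time with the current value of $\|X\|$ as $R$, and stop if that value falls below $R_0$. The sampled values of $1/L$ form a positive supermartingale. The probability of ever stopping is therefore at most $CR_0/L(x)$, which is less than one for large $x$.

If we never stop, the sampling times tend to infinity, since each step contains a jump or lasts at least one time unit. On this event $\|X(t)\|\ge R_0/2$ for all $t$. The empty state is thus avoided forever with positive probability, and the chain is transient. ∎

The intervals in (3) overlap for successive even $n\ge36$, because $2^{1-n}\le10^{-7}(n+2)^{-2}$. Their union contains $(0,7\cdot10^{-11}]$, and the least suitable $n$ is $O(\log(1/\gamma))$.

Let $\gamma^*(m)$ be the supremum of the numbers $\gamma_0\ge0$ such that the power rule is maximally stable for all $\gamma\in(0,\gamma_0)$ on all graphs with $m^*\le m$. Theorems 1 and 2 and Corollary 1 give the following conclusion.

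**Corollary 2.** *We have $\gamma^*(2)=1$, and $\gamma^*(m)=0$ for all $m\ge3$. For each $\gamma\in(0,7\cdot10^{-11}]$, the power rule fails to be maximally stable on a graph with $m^*=3$ and $O(\log(1/\gamma))$ nodes.*

## VII. Concluding remarks

The instability threshold of [1] cannot be lowered on the broken diamond, or on any other network with at most two simultaneous transmissions. One more simultaneous transmission brings the worst-case threshold down to zero. A large value of $m^*$ need not be harmful in itself, as lines and rings show.

We have not treated holding times of exactly linear order. Theorem 2 concerns very small exponents and loads very close to one, and its constants have not been optimized. It determines $\gamma^*(3)$, but it does not provide an example with $m^*=3$ for every exponent in $(0,1)$. We also leave open whether Theorem 1(iii) holds with bounded activation rates.

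## Appendix A. Proof of Proposition 1

Fix a nonempty set $F$, a schedule $S_0$, a horizon $t_0$ and $\theta\in(0,1/2)$. Let $\mathcal T$ be the set of times $t\le t_0$ at which $Q_i(t)\in[2\theta,1/(2\theta)]$ for $i\in F$ and $Q_i(t)=0$ for $i\notin F$. Suppose that
$$\beta:=\mathbb E\int_{\mathcal T}dI_{S_0}(t)>0 .$$
We construct an $F$-diagram, strict if $a>0$, in which $S_0$ is occupied. The proposition then follows by taking countably many values of $t_0$ and $\theta$.

### A.I. Localization and balance

Fix $\delta\in(0,\theta)$. Divide $[0,t_0]$ into $n_\delta$ deterministic closed intervals, so short that each $Q_i$ varies by less than $\delta/2$ on each of them. On any interval that meets $\mathcal T$, the path $Q$ stays in the relatively open set
$$\mathcal O=\{q\geq0:\ \theta<q_i<1/\theta\ \text{ for }i\in F,\quad q_i<\delta\ \text{ for }i\notin F\}.$$

Observe the $R$-th system from the start of each interval until the interval ends or $Q^R$ is outside $\mathcal O$, whichever comes first. In unscaled time, let $R\,p(S)$ be the expected total observed time in $S$. Let $Rg(R)\,j(S,S')$ be the expected number of observed moves $S\to S'$, including moves that end an observation period.

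We have $\sum_Sp(S)\le t_0$. Skorokhod's representation and Fatou's lemma give $p(S_0)\ge\beta/2$ for large $R$ along the convergent subsequence.

Within one observation period, the numbers of entries into and exits from a family $\mathcal A$ of schedules differ by at most one. Therefore
$$|j(\mathcal A,\mathcal A^c)-j(\mathcal A^c,\mathcal A)|\le\frac{n_\delta}{Rg(R)}.\tag{7}$$
For fixed $\delta$, the right-hand side tends to zero. This is the only use of the condition $xg(x)\to\infty$.

Expected numbers of moves equal expected integrals of their rates. For large $R$, for $v\in F$ and $i\notin F$, and whenever the moves exist, it follows that
$$j(S,S-v)\asymp p(S),\qquad j(S,S+v)\asymp\frac{f(R)}{g(R)}\,p(S),\tag{8}$$
$$j(S,S-i)\ge c\,\frac{g(\delta R)}{g(R)}\,p(S),\qquad j(S,S+i)\le C\,\frac{f(\delta R)}{g(R)}\,p(S).\tag{9}$$
In this appendix the constants do not depend on $\delta$ or $R$.

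Suppose that $v\in F$ is free at $S$. Applying (7) and (8) to the family of schedules containing $v$ gives
$$j(S,S+v)\le C.\tag{10}$$
All de-activation rates are at most $\max_i\mu_i\le Cf(\delta R)$. Every move out of $S$ thus satisfies
$$j(S,S')\le C\,j(S,S+v).\tag{11}$$
If the move does not activate a node of $F$, then (8)–(10) give the further bound
$$j(S,S')\le C\,f(\delta R)/f(R).\tag{12}$$

### A.II. The limiting diagram

Let $\delta\to0$ along a sequence. For each $\delta$, choose $R$ so large that the above estimates hold, the right-hand side of (7) is at most $\delta$, and
$$\delta R\geq1,\qquad f(\delta R)/f(R)\le2\delta^a,\qquad g(\delta R)/g(R)\ge\tfrac12\delta^{-\gamma}.$$
Pass to a subsequence along which all $p(S)$ and $j(S,S')$ converge in $[0,\infty]$. Call $S$ occupied if $\lim p(S)>0$, and call $S\to S'$ an arc if $\lim j(S,S')>0$. Then $S_0$ is occupied. It remains to verify Definition 1.

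For (D1), let $S\to S'$ be an arc, and let $\mathcal A$ be the family reachable from $S'$ by arcs. Then $j(\mathcal A,\mathcal A^c)\to0$. By (7), also $j(\mathcal A^c,\mathcal A)\to0$, so $S\in\mathcal A$.

Property (D2) follows from (8) and (9). The first part of (D3) follows from (8) and (10), because $f(R)/g(R)\to\infty$. For the second part, if an arc enters $S$ then an arc leaves $S$ by (D1), and (11) applies. If $a>0$, then (12) gives (D5).

For (D4), let $S$ be occupied and $v\in F\setminus S$. By (D3), $v$ has a neighbor in $S$. We must exclude the case that it has just one, say $i$, with $i\notin F$. In that case $v$ is free at $S-i$.

If $\gamma>0$, apply (7) to the single schedule $S-i$. By (9)–(11),
$$c\,\delta^{-\gamma}p(S)\le j(S,S-i)\le\sum_{S'}j(S-i,S')+\delta\le C .$$
Hence $p(S)\to0$, a contradiction.

If $\gamma=0$, then $a>0$, and Lemma 1(a) shows that $S$ is full. But $S\to S-i\to S-i+v$ are arcs by (D2) and (D3), and they increase the number of active nodes in $F$. This is again a contradiction. ∎

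## Appendix B. Proofs for the wheel-chain network

### B.I. Proof of Lemma 6

Stop the process also when some queue has moved by more than $2b$. This happens before time $b$ with probability at most $2Ne^{-b/3}$. It therefore changes $t(S)$ by at most a constant, which the asserted bound absorbs because $\pi(S)\ge\pi_0$. Let $t(A)$ and $J(A,B)$ now denote the expected occupation times and numbers of moves of the stopped process, for schedules $A,B\subseteq V'$.

Put $h_i=\max(x_i,4b)^\gamma$. Before the stopping time, the de-activation rate of an active node $i$ lies in $[1/(2h_i),\,4\Gamma/h_i]$.

If $i\in V'$ is free at $A$, then $J(A,A+i)$ equals the expected time spent in the set $\{U=A,\ X_i\ge1\}$. This set is entered at rate $\lambda_i$ from $\{U=A,\ X_i=0\}$. It can be left only through a change of schedule, which has rate at most $N$. Hence
$$\lambda_i\big(t(A)-J(A,A+i)\big)\le NJ(A,A+i)+1 .$$
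Write $d(A)=t(A)/\pi(A)$ and $\pi_{AB}=\min(\pi(A),\pi(B))$. These estimates show that every move satisfies
$$c_1\pi_{AB}\,d(A)-C\le J(A,B)\le4\Gamma\,\pi_{AB}\,d(A),\tag{13}$$
for a constant $c_1\in(0,1]$.

Set $\Gamma_1=8\Gamma/c_1$. Suppose that $d(S')\le\theta<d(S)$, and that $d$ takes no value in $(\theta/\Gamma_1,\theta]$. Let $\mathcal A=\{A:d(A)>\theta\}$, and sum over the moves $A\to B$ that leave $\mathcal A$. By (13),
$$1\ge\sum\big(J(A,B)-J(B,A)\big)\ge\frac{c_1\theta}2\sum\pi_{AB}-C\ge\frac{c_1\theta\pi_0}2-C .$$
The last step holds because the given path leaves $\mathcal A$. Thus $\theta\le C_2/\pi_0$ for a constant $C_2$.

Now let $\theta_k=\Gamma_1^k\,(d(S')+C_2/\pi_0)$. At most $M-1$ values of $d$ exceed $\theta_0$, so one of the intervals $(\theta_{k-1},\theta_k]$, $1\le k\le M$, contains none of them. Since $\theta_k>C_2/\pi_0$, the preceding paragraph forces $d(S)\le\theta_k\le\theta_M$. The lemma follows from $d(S')\le b/\pi(S')$. ∎

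### B.II. Proof of Proposition 2

Put $\xi=4M\gamma$. Then $\kappa\le\xi$, and (3) gives $r\xi<10^{-4}$. Apply Lemma 6 with $V'=V$ and $\pi_0=1$. For large $R$ we have $\pi(S)=R^{\gamma y(S)}\le(2R)^{3\gamma}\le b$, so
$$t(S)\le Cb\,R^{\gamma(\xi+y(S)-y(S'))}\quad\text{for all schedules }S,S'.\tag{14}$$

Let $W$ and $D$ be as in Lemma 5. Some node has $y_i\ge1-o(1)$, so if $W<1/2$ then (14) gives $t(S)=o(b)$ for every regular $S$. If $D\ge3r\xi$, then every weak schedule has $y(S)<W-2\xi$ by Lemma 5, and (14) gives $t_{\rm weak}=o(b)$.

We may therefore assume that $W\ge1/2$ and $D<3r\xi$. Lemma 5 yields $|y_i-w_iW|\le W/200$ on the core. Hence
$$y_i\ge0.24W\ \text{ on the core},\qquad y_u+y_{v'}\ge0.98W,\qquad\xi\le0.01W.\tag{15}$$
In particular, all core queues start with at least $R^{0.12}$ packets. With probability $1-o(1)$, they stay within a factor two of their initial values during the block.

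Set $\tau=R^{\gamma W}$, and note that $R^{\gamma/2}\le\tau=o(b)$.

*Step 1: node $s$ rarely activates.* It can do so only from $\emptyset$ or $\{z\}$, at rate at most one. Use (14) to compare these schedules with $\{u,v'\}$ and $\{u,v',z\}$, respectively. By (15), the expected number $\nu$ of activations of $s$ in the block satisfies
$$\nu\le Cb\,\tau^{-0.97}.\tag{16}$$

*Step 2: node $z$ builds a backlog.* Let $\ell=\tau^{0.9}$. For $t\in[\ell,b]$, let $Z(t)$ be the time for which $z$ is active in $[t-\ell,t]$. The variable $X_z(t)-X_z(t-\ell)-\lambda_z\ell+Z(t)$ is a martingale increment with variance at most $2\ell$. Thus
$$\mathbb P\{X_z(t)<\lambda_z\ell/4\}\le\mathbb P\{Z(t)>\lambda_z\ell/2\}+C/\ell .$$

Every schedule that contains $z$ but not $s$ is wasteful. So if $Z(t)>\lambda_z\ell/2$, then $s$ is active at time $t-\ell$, or $s$ activates in $[t-\ell,t]$, or the wasteful time in this window exceeds $\lambda_z\ell/2$. Apply Markov's inequality to the last two events and integrate over $t$. Since $\ell+b/\ell+\ell\nu=o(b)$ by (16), we get
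$$\int_0^b\mathbb P\{X_z(t)<\lambda_z\ell/4\}\,dt\le t_s+\frac2{\lambda_z}t_{\rm waste}+o(b).$$

Call a time $t$ *favorable* if $s$ is inactive, $X_z(t)\ge\lambda_z\ell/4$, and $x_i/2\le X_i(t)\le2x_i$ on the core. Then
$$\int_0^b\mathbb P\{t\text{ is not favorable}\}\,dt\le2t_s+\frac2{\lambda_z}t_{\rm waste}+o(b).\tag{17}$$

*Step 3: weak schedules are rare after a favorable time.* At such a time, apply Lemma 6 with $V'=V\setminus\{s\}$ and length $b'=\tau^{0.8}$. For large $R$, all queues in $V'$ are at least $4b'$, so $\Gamma=1$. The resulting weights $\pi'$ satisfy $\pi'(S)\asymp R^{\gamma y(S)}$ for schedules within the core, and
$$\pi'(\{u,v',z\})\ge c\,R^{\gamma(y_u+y_{v'}+0.9\gamma W)} .$$

We claim that some schedule $S'$ meeting the core has
$$\pi'(S')\ge c\,R^{\gamma(\sigma\cdot y+2\kappa)}.\tag{18}$$
If $D\ge2r\kappa$, Lemma 5 shows that a regular schedule with $y(S')=W$ will do. Otherwise $D<\gamma/50$. Lemma 5, $2^{-n}\le\gamma/2$ and $W\geq1/2$ then give
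$$y_u+y_{v'}+0.9\gamma W\ge W+(0.9\gamma-2^{-n})W-8D\ge W+0.04\gamma\ge\sigma\cdot y+2\kappa ,$$
and we take $S'=\{u,v',z\}$.

Since the core is connected in $\bar G_n$, any regular schedule is joined to $S'$ through schedules that meet the core. By (15), we may take $\pi_0=c\,\tau^{0.24}$. A weak schedule $S$ has $\pi'(S)\le C\tau$, and $\pi'(S)/\pi'(S')\le CR^{-\gamma\kappa}$ by (18). The expected time spent in $S$ during the next $b'$ time units, before $s$ activates, is therefore at most
$$C\big(b'R^{-\gamma\kappa}+\tau^{0.76}\big)=o(b').$$

By the Markov property, for each $t\le b-b'$ the expected weak time in $[t,t+b']$ is at most
$$o(b')+b'\,\mathbb P\{t\text{ is not favorable}\}+b'\,\mathbb P\{s\text{ activates in }[t,t+b']\}.$$
Integrate over $t\in[0,b-b']$ and divide by $b'$. This gives
$$t_{\rm weak}-2b'\le o(b)+\int_0^b\mathbb P\{t\text{ is not favorable}\}\,dt+b'\nu .$$
The proposition follows from (16) and (17). ∎
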